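# Near-Optimal Structural Clustering of Websites in Near-Linear Time under the Script Language Constraint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blanco, Dalvi and Machanavajjhala cluster the pages of a website by minimizing a description length. They prove the problem NP-hard and use a greedy heuristic. To improve accuracy, they forbid a term to be part of a script in one cluster and data in another. We show that this constraint also makes the problem tractable, provided a script may leave as data a term that happens to occur on all its pages.

With no fixed charge per cluster, every term has a threshold, and the optimal scripts use the terms whose thresholds are at most the price of data. An exact optimum can then be found in polynomial time. Our main algorithm is randomized and estimates every threshold within a factor $1+\varepsilon$, in near-linear time for fixed $\varepsilon$. One run on $N$ pages gives a $(1+\varepsilon)(1+c/\log N)$-approximation for every price of data and every cluster charge $c$. For fixed $c>0$, a loss of order $1/\log N$ is unavoidable unless P = NP. Under explicit frequency conditions, a deterministic near-linear algorithm recovers the true scripts exactly.

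**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** structural clustering, minimum description length, submodular functions

## 1. INTRODUCTION

Before wrappers can be learned for a large website, its pages must be grouped by the scripts that generated them. Blanco, Dalvi and Machanavajjhala [5] proposed choosing the grouping of minimum description length (MDL). Each page is a set of terms. A description pays $c$ bits per script, an entropy cost for naming the script of each page, and $\alpha$ bits for each term that the script does not supply.

They show that this problem is NP-hard, even with $c=0$, when $\alpha$ is part of the input. Their greedy algorithm is fast and works well in experiments, but it has no general guarantee. This leaves open whether one can provably find a good description, or the true scripts, at the scale of a whole site.

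We answer both questions using a condition that [5, Section 5.4] introduces for another purpose. The *semantic script language constraint* says that a script term of one cluster cannot be a data term of another. There it filters out bad greedy steps. Here it turns a search over partitions of pages into the minimization of a submodular function of terms. General minimization algorithms are too slow for large sites, so most of our work concerns speed.

**Our Contributions.** Let the site have $N$ pages and $m$ term occurrences. We impose the constraint throughout. As in the pattern model of [5, Section 2.3], a script need not include every term common to its pages.

1. For $c=0$, one threshold per term describes the optimal clusterings for all $\alpha$. These clusterings are nested (Theorem 1).

2. We estimate all thresholds within a factor $1+\varepsilon$, with high probability, in expected time $m\cdot\mathrm{poly}(\log m,1/\varepsilon)$ (Theorem 4). This gives a $(1+\varepsilon)(1+c/\log N)$-approximation for all $\alpha$ and $c$ at once (Theorem 5). The threshold algorithm also applies to the joint entropy of the columns of any categorical table.

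3. For $c=0$, we find an exact optimum in polynomial time. For each site, randomized time $\tilde O((m/\delta)^{3/2})$ suffices outside a set of values of $\alpha$ of measure at most $\delta$ (Theorem 6).

4. For fixed rational $\alpha,c>0$, the best polynomial-time approximation ratio is $1+\Theta(1/\log N)$ unless P = NP. Requiring scripts to include all common terms makes exact optimization NP-hard even for $c=0$ (Theorem 3).

5. If scripts are frequent enough and data terms are rare enough, we recover the true clusters deterministically in time $O(m\log^3m)$, for fixed $\alpha$ and a fixed margin (Theorem 7). No independence among data terms is assumed.

## 2. OVERVIEW

### 2.1 From Clusters to Vocabularies

Consider the following urls:

`lib.example/book/poetry/1041`
`lib.example/book/travel/2210`
`lib.example/author/poetry/77`
`lib.example/author/travel/93`

Under the constraint, making *book* a script term anywhere makes it one everywhere. So the only decision is which terms form the script *vocabulary*. Two pages then share a cluster exactly when they contain the same vocabulary terms.

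The entropy cost is now the joint entropy of the indicator variables of the vocabulary, which is submodular. The data cost is a sum over the remaining terms.

### 2.2 Sharing the Entropy

Split the site on all its terms in some order, and charge each term for the entropy it adds. Early terms pay more than late ones. Mix different orders so that the charges per occurrence are as even as possible. A term's charge per occurrence is then its threshold. The term belongs in the vocabulary when this charge is below the price $\alpha$ of writing it as data.

A simple way to even out the charges is to keep putting the least charged terms first. The error bound for this method is weak when a threshold is much smaller than the charge that one order can impose. Our main algorithm avoids this dependence. It orders terms by random clocks and estimates all expected charges with small *relative* error from a few samples.

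## 3. PROBLEM DEFINITION

Let $W$ be a set of $N\ge2$ pages. Page $w$ has a nonempty term set $T(w)$. Write $T=\bigcup_wT(w)$, $n=|T|$ and $m=\sum_w|T(w)|$. Let $W(t)$ be the set of pages containing $t$. We write $\log$ for $\log_2$.

A *description* consists of a partition $W_1,\dots,W_k$ of $W$, with sizes $n_i$, and scripts $S_i\subseteq\bigcap_{w\in W_i}T(w)$. The *data terms* of $w\in W_i$ are $T(w)\setminus S_i$. A description is *consistent* if no term is both in a script and a data term of a page.

Each term has a positive integer length $\ell_t$. The model of [5] has *unit lengths*, $\ell_t=1$. For $c\ge0$ and $\alpha>0$, let

$$mdl=ck+\sum_i n_i\log\frac N{n_i}+\alpha\sum_i\sum_{w\in W_i}\ \sum_{t\in T(w)\setminus S_i}\ell_t. \tag{1}$$

**PROBLEM 1.** (CONSISTENT-MDL) *Find a consistent description that minimizes (1).*

Call a description *strict* if each $S_i$ equals the full intersection, as in [5, Section 3]. Without consistency, requiring strictness does not change the optimum. With consistency, it can exclude the true scripts. For example, a script that generated a single page would have to absorb that page's data. We do not require strictness, and Theorem 3 shows that this choice matters.

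Put $\omega_t=\ell_t|W(t)|$. For a vector $v$ indexed by terms, write $v(F)=\sum_{t\in F}v_t$. Set

$$\rho=\log(eN),\qquad K=\max\{3,\ \omega(T),\ N\log N\}.$$

For unit lengths, $\log K=O(\log m)$. The notation $\tilde O$ hides factors polylogarithmic in $K$ and the inverse accuracy parameters. Arithmetic, logarithms, powers and sampling take unit time, except in Theorem 6(a), which counts bit operations.

## 4. PROPERTIES OF CONSISTENT CLUSTERING

Proofs omitted from the text appear in the appendices.

**Vocabularies**

For $F\subseteq T$, let $D(F)$ group the pages by $T(w)\cap F$ and use these sets as scripts. Let $k(F)$ be its number of clusters and $h(F)=\sum_in_i\log(N/n_i)$ its entropy cost. Define

$$cost_\alpha(F)=h(F)+\alpha\,\omega(T\setminus F).$$

**LEMMA 4.1.** *Each $D(F)$ is consistent and has length $c\,k(F)+cost_\alpha(F)$. Some $D(F)$ solves CONSISTENT-MDL. The function $h$ is monotone and submodular, with $h(\emptyset)=0$, and*

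$$h(\{t\})\le\rho\,\omega_t,\qquad (k(F)-1)\log N\le h(F)\le N\log N.$$

Thus the marginal $h(t\mid F)=h(F\cup\{t\})-h(F)$ is nonnegative and nonincreasing in $F$.

**Thresholds**

For an order $\pi$ of $T$, let $b^\pi_t$ be the marginal of $t$ given its predecessors. Submodularity gives $b^\pi(F)\le h(F)$, with equality when $F$ is a prefix of $\pi$.

Let $b^*$ minimize $\sum_tb_t^2/\omega_t$ over the convex hull of the vectors $b^\pi$. This is Fujishige's lexicographically optimal base [12]. Define the *threshold* $\tau_t=b^*_t/\omega_t$, which lies in $[0,\rho]$, and let

$$F_\alpha=\{t:\tau_t\le\alpha\}.$$

Part (a) below is Fujishige's theory applied to $h$.

**THEOREM 1.** *(a) For every real $\alpha$, we have $h(F_\alpha)=b^*(F_\alpha)$ and $cost_\alpha(F_\alpha)=\sum_t\omega_t\min(\tau_t,\alpha)$. For every $F$,*

$$cost_\alpha(F)\ge cost_\alpha(F_\alpha)+\sum_{t\in F\triangle F_\alpha}\omega_t|\tau_t-\alpha|. \tag{2}$$

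*Hence $F_\alpha$ is the largest minimizer of $cost_\alpha$, and $D(F_\alpha)$ is optimal for $c=0$.*

*(b) Suppose $|\tau_t-\alpha|\ge\gamma>0$ for all $t$, and every cluster of $D(F_\alpha)$ has at least $c/\gamma$ pages. Then $D(F_\alpha)$ is also optimal with cluster charge $c$.*

As $\alpha$ grows, $F_\alpha$ grows and the clustering is refined. Both of our threshold algorithms rest on the following comparison.

**LEMMA 4.2.** *Let $L=\{t:\tau_t\le a\}$ and $U=\{t:\tau_t\ge a\}$. For every order $\pi$, every suffix $Q$ and every prefix $P$,*

$$b^\pi(Q\cap L)\le a\,\omega(Q\cap L),\qquad b^\pi(P\cap U)\ge a\,\omega(P\cap U).$$

Theorem 1(a)'s statements about $cost_\alpha$, and Lemma 4.2, hold for any monotone submodular $h$ with $h(\emptyset)=0$.

## 5. FINDING OPTIMAL CLUSTERING

Store the cluster of each page and the size of each cluster. We can then split all clusters on $t$, find the entropy added, and undo the split if needed, in time $O(|W(t)|)$. So each of the following takes time $O(m)$:

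- a *pass*, which computes $b^\pi$ for a given order $\pi$;
- a *scan*, which computes $h(t\mid F)$ for all $t$, for a given $F$.

### 5.1 A Special Case: A Gap Around α

**Algorithm 1** BALANCEORDERS

```
Input: a site and a number of passes R
y_t ← 0 for every term t
repeat R times
    π ← the terms in nondecreasing order of y
    y_t ← y_t + b^π_t / ω_t for every t
return x = y / R
```

This algorithm and its analysis adapt Thorup's greedy tree packing [19].

**THEOREM 2.** *Algorithm 1 takes time $O(Rm\log m)$. For all $t$ and all $0<\varepsilon\le1$,*

$$|x_t-\tau_t|\le\varepsilon\tau_t+\frac{\rho\ln K}{\varepsilon R}. \tag{3}$$

*If $0<\gamma\le\alpha$, every threshold is at distance at least $\gamma$ from $\alpha$, and $R>8\alpha\rho\ln K/\gamma^2$, then $\{t:x_t\le\alpha\}=F_\alpha$.*

For unit lengths and fixed $\alpha$ and $\gamma$, this finds $F_\alpha$ exactly in time $O(m\log^3m)$.

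### 5.2 The General Case: Hardness

**THEOREM 3.** *Fix a rational $\alpha>0$ and use unit lengths.*

*(a) For every rational $c>0$ there is a $\kappa>0$ such that approximating CONSISTENT-MDL within $1+\kappa/\log N$ is NP-hard.*

*(b) For $c=0$, finding the shortest description that is both consistent and strict is NP-hard.*

The reductions are in Appendix B.

### 5.3 The General Case: Random Clocks

To estimate $\tau_t$ with small relative error, (3) needs a number of passes proportional to $\rho/\tau_t$. This ratio can be polynomial in $m$ (Section 6.2). We now remove it.

Terms present on every page have marginal zero and threshold zero. We report $x_t=0$ for them and set them aside. Every other term has $h(\{t\})\ge1$ by Lemma 4.1. We use only the following facts:

(∗) $h$ is monotone and submodular, $h(\emptyset)=0$, each $h(\{t\})\ge1$, the weights $\omega_t$ are positive integers, and $K\ge\max\{3,h(T),\omega(T)\}$.

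For $a=\tau_t$, Theorem 1 gives $1\le h(F_a)=b^*(F_a)\le aK$. Also $\tau_t\le h(T)$. So $1/K\le\tau_t\le K$.

Fix $0<\varepsilon\le1/2$ and put

$$\sigma=\frac{\varepsilon^2}{3\ln K},\qquad p=\left\lceil\frac1\sigma\ln\frac{4K^4}{\varepsilon}\right\rceil .$$

Given a positive vector $x$, let term $t$ *ring* at time $x_t^pE_t$, where the $E_t$ are independent exponential variables of mean one. Let $R_s$ be the set of terms that have rung by time $s$, and let $\pi$ be the order of ringing. Define

$$X_t=\int_0^\infty h(t\mid R_s)\,ds,\qquad J_t(x)=\mathbb E X_t,\qquad \Psi(x)_t=\left(\frac{J_t(x)}{\omega_t}\right)^{1/(p+1)}.$$

The algorithm iterates $\Psi$. Its analysis has three steps.

**1. Contraction.** Let $dist(x,y)=\max_t|\ln(x_t/y_t)|$.

**LEMMA 5.1.** *We have $\mathbb E\,b^\pi_t=x_t^{-p}J_t(x)$. The map $\Psi$ contracts $dist$ by the factor $p/(p+1)$. Hence it has a unique fixed point $x^*$, and the clocks of $x^*$ satisfy $\mathbb E\,b^\pi_t=\omega_tx^*_t$.*

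**2. Accuracy of the fixed point.**

**LEMMA 5.2.** *$dist(x^*,\tau)\le2\varepsilon$.*

**3. Efficient evaluation.** Averaging samples of $b^\pi_t$ would be too slow, since a term may receive a large charge on rare occasions and nothing otherwise. The variable $X_t$ does not have this defect.

**LEMMA 5.3.** *$\mathbb E X_t^2\le2(\mathbb EX_t)^2$. Consequently, for $x\in[K^{-2},K^2]^T$, all $J_t(x)$ can be estimated within a factor $e^{2\varepsilon}$, with failure probability $\xi$, using $O(p\,\varepsilon^{-3}\log K\log(K/\xi))$ scans in expectation.*

**Algorithm 2** BALANCECLOCKS

```
x_t ← 1 for every term t
repeat I = ⌈(p+1) ln(2 ln K / ε)⌉ times
    estimate all J_t(x) by Lemma 5.3, with ξ = 1/(KI)
    x_t ← (estimate of J_t(x) / ω_t)^(1/(p+1)) for every t
    clip every x_t to [K^(-2), K^2]
return x
```

**THEOREM 4.** *Under (∗), Algorithm 2 uses $\tilde O(\varepsilon^{-7})$ scans in expectation. With probability at least $1-1/K$, it returns $x$ with*

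$$e^{-5\varepsilon}\tau_t\le x_t\le e^{5\varepsilon}\tau_t\quad\text{for every }t.$$

*On a website, its expected time is $\tilde O(m/\varepsilon^7)$.*

PROOF. All estimates succeed with probability at least $1-1/K$. Assume they do, and let $d_i$ be the distance from $x^*$ after $i$ iterations. By Lemma 5.2, $x^*\in[K^{-2},K^2]^T$. So $d_0\le2\ln K$, and clipping never increases the distance. By Lemma 5.1,

$$d_{i+1}\le\frac p{p+1}\,d_i+\frac{2\varepsilon}{p+1}.$$

Hence $d_I\le e^{-I/(p+1)}d_0+2\varepsilon\le3\varepsilon$, and Lemma 5.2 gives the claim. Both $p$ and $I$ are $\tilde O(\varepsilon^{-2})$, which gives the number of scans. □

The theorem also applies to any categorical table with $N$ rows and $n$ nonconstant columns. Take $h(F)$ to be $N$ times the empirical joint entropy of the columns in $F$. A scan takes $\tilde O(Nn)$ time. So, for fixed $\varepsilon$ and polynomially bounded weights, we approximate every coordinate of its lexicographically optimal base in time near-linear in the table.

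**THEOREM 5.** *For $0<\varepsilon\le1$, one can compute an order of the terms in expected time $m\cdot\mathrm{poly}(\log K,1/\varepsilon)$ such that the following holds with probability at least $1-1/K$. For every $\alpha>0$ and $c\ge0$, some prefix $F$ gives a description $D(F)$ within a factor $(1+\varepsilon)(1+c/\log N)$ of the optimum of CONSISTENT-MDL.*

One pass tabulates $h$, $k$ and $\omega$ on all prefixes. The best prefix for any $\alpha$ and $c$ is then found in time $O(n)$.

### 5.4 Exact Optimization

**THEOREM 6.** *Let $c=0$.*

*(a) CONSISTENT-MDL is solvable in deterministic polynomial time, when the lengths and the numerator and denominator of $\alpha$ are given in unary.*

*(b) For every site with unit lengths and every $0<\delta<1$, there is a set of values of $\alpha$ of Lebesgue measure at most $\delta$ outside which a randomized algorithm finds $F_\alpha$, with high probability, in time $\tilde O((m/\delta)^{3/2})$.*

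For (b), we run Algorithm 1 at increasing accuracy and remove terms as they are decided. High accuracy is needed only on a small remainder of the site.

For $c>0$, the output of (a) is a $(1+c/\log N)$-approximation, by inequality (4) in Appendix A. This matches Theorem 3(a) up to the constant multiplying $1/\log N$.

## 6. ACCURACY

### 6.1 Recovering the True Scripts

Use unit lengths. Suppose the site comes from distinct scripts $S_1,\dots,S_k$ with vocabulary $F^*=\bigcup_iS_i$, and each page of script $i$ has $T(w)\cap F^*=S_i$. We assume one of two conditions on the scripts, with $0<\mu\le1$.

- **(S1)** Each script generates at least $\mu N$ pages, and $|S_i\triangle S_j|\ge\Delta\ge1$ for $i\ne j$. Put $A=\log(e/\mu)/\lceil\Delta/2\rceil$.
- **(S2)** The terms of $F^*$ can be ordered so that, when we split on them in turn, each occurs in none or at least a fraction $\mu$ of the pages of each current cluster. Put $A=\log(e/\mu)$.

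The first suits long HTML templates, and the second suits url hierarchies. We also assume a condition on the data.

- **(D)** Each page has at most $d$ data terms, and each data term occurs in at most a fraction $\theta$ of the pages of any script. Put $B=\log(1/\theta)/d$.

**THEOREM 7.** *Assume (D) and either (S1) or (S2). If $\gamma>0$ and $A+\gamma\le\alpha\le B-\gamma$, then Algorithm 1 with $R>8\alpha\rho\ln K/\gamma^2$ gives $\{t:x_t\le\alpha\}=F^*$. Thus every page is assigned its true script.*

The data may contain arbitrary functional dependencies, such as a city determining its state. The algorithm does not need to know $k$.

### 6.2 Comparison with Greedy Splitting

Take an even number $k\ge4$ of scripts with $\log(k/2)>\alpha$, each generating one page. For each pair of scripts, create a term occurring in exactly those two.

Every initial candidate of the greedy algorithm in [5] consists of two-page clusters and possibly a larger remainder with no common term. A page in a two-page cluster saves $\alpha$ bits of data and pays $\log(k/2)$ bits of entropy. No candidate helps, so the algorithm returns one cluster, of length $c+\alpha k(k-1)$.

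The true description is consistent and strict, and has length $ck+k\log k$. For fixed $\alpha$ and $c$, the greedy ratio is therefore $\Omega(N/\log N)$. By symmetry, every threshold equals $(\log k)/(k-1)$. So for large $k$, Algorithm 1 recovers the true description in near-linear time.

## 7. RELATED WORK

The objective and the constraint come from [5]. Earlier work clusters pages by structure [8] and separates template tokens from data by their patterns of occurrence [3]. We know of no earlier optimization guarantee for the constrained problem.

Fujishige established the polymatroid structure of entropy [11] and the theory of lexicographically optimal bases [12]. Q-clustering [17] uses submodularity for an MDL criterion, but it partitions the random variables. Here a subset of the variables induces a partition of the observations.

Submodular minimization takes polynomial time [13]. Faster exact algorithms [9, 16], approximate algorithms [4] and parallel algorithms [6] are known. Used as black boxes, they make at least $n$ evaluations, each of which can take $\Theta(m)$ time here.

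Algorithm 1 follows Thorup [19]. Related iterative methods for densest subsets and optimal bases appear in [7, 14]. Their iteration bounds depend on the size of the marginals, a dependence that Theorem 4 reduces to a logarithmic one. Quanrud [18] uses related decompositions for sparsification.

The expected charges under random clocks are weighted Shapley values [15]. The update in Algorithm 2 resembles proportional response [20], and the level-set argument for Lemma 5.2 resembles the analysis of proportional allocation [1]. Bounding marginals through independent random subsets, as in Lemma 5.3, is related to the boosting argument used in [10].

## 8. CONCLUSIONS

Separating script terms from data terms reduces MDL clustering with $c=0$ to one threshold per term. All thresholds can be approximated in near-linear time, and they give near-optimal descriptions for every fixed $c$.

We have not obtained an exact near-linear algorithm for every $\alpha$, and this remains open for $c=0$. The dependence on $\varepsilon$ in Theorem 4 is large, and we have not tested the algorithms on real sites.

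# APPENDIX

## A. PROOFS OF LEMMAS AND THEOREMS

**PROOF OF LEMMA 4.1.** The claims about $D(F)$ follow from its definition. Given a consistent description, let $F$ be the union of its scripts. Consistency gives $T(w)\cap F=S_i$ for $w\in W_i$. Merging clusters with equal scripts produces $D(F)$ and increases no part of (1).

The value $h(F)/N$ is the joint entropy of the indicators of the terms in $F$, for a uniformly random page. So $h$ is monotone, submodular and at most $N\log N$.

Splitting $z'\ge1$ pages from a cluster of $z$ pages adds

$$z'\log\frac z{z'}+(z-z')\log\frac z{z-z'}\le z'\log\frac{ez}{z'}.$$

This gives $h(\{t\})\le\rho\omega_t$.

Finally, every cluster but a largest one has size $1\le z\le N/2$, and then $z\log(N/z)\ge\log N$. For $N\ge4$ this follows from concavity and the values at the two endpoints. For $N<4$ only $z=1$ occurs. □

**PROOF OF THEOREM 1.** (a) Let $a_1<\dots<a_r$ be the distinct thresholds, and let $\pi$ sort terms by increasing threshold. First-order optimality of $b^*$ and summation by parts give

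$$0\le\sum_t\tau_t(b^\pi_t-b^*_t)=-\sum_{j<r}(a_{j+1}-a_j)\bigl(h(F_{a_j})-b^*(F_{a_j})\bigr).$$

Here we used $b^\pi(T)=b^*(T)=h(T)$. Since $b^*(F)\le h(F)$ for all $F$, every difference $h(F_{a_j})-b^*(F_{a_j})$ is zero. This gives both identities. Inequality (2) is a rearrangement of $cost_\alpha(F)\ge b^*(F)+\alpha\omega(T\setminus F)$.

(b) Assume $c>0$. Given $F$, put $G=F_\alpha\setminus F$. The scripts of $D(F_\alpha)$ that avoid $G$ remain distinct on $F$. The other scripts cover at most $\omega(G)$ pages, so there are at most $\gamma\omega(G)/c$ of them. Thus $c\,k(F)\ge c\,k(F_\alpha)-\gamma\omega(G)$. Add this to (2). □

**PROOF OF LEMMA 4.2.** By Theorem 1, $h$ and $b^*$ agree on $L$ and on $T\setminus U$. Deleting the terms outside $L$ from $\pi$ can only increase the marginals in $L$. Hence

$$b^\pi(Q\cap L)\le h(L)-h(L\setminus Q)\le b^*(Q\cap L)\le a\,\omega(Q\cap L).$$

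Moving $T\setminus U$ to the front can only decrease the marginals in $U$. Hence

$$b^\pi(P\cap U)\ge h((T\setminus U)\cup P)-h(T\setminus U)\ge b^*(P\cap U)\ge a\,\omega(P\cap U).\qquad\square$$

**PROOF OF THEOREM 2.** Fix a term $t$, put $a=\tau_t$, and take $L,U$ from Lemma 4.2. Let $\eta=\varepsilon/\rho$. An increment $z=b^\pi_u/\omega_u$ lies in $[0,\rho]$, so

$$e^{\eta z}\le1+(1+\varepsilon)\eta z,\qquad e^{-\eta z}\le1-(1-\varepsilon)\eta z.$$

Consider the potentials $\Phi_+=\sum_{u\in L}\omega_ue^{\eta y_u}$ and $\Phi_-=\sum_{u\in U}\omega_ue^{-\eta y_u}$. Both start at most $K$.

The function $u\mapsto e^{\eta y_u}$ is positive and nondecreasing along $\pi$. It is therefore a nonnegative combination of indicators of suffixes. Lemma 4.2 gives $\sum_{u\in L}e^{\eta y_u}b^\pi_u\le a\Phi_+$. Using prefixes, it also gives $\sum_{u\in U}e^{-\eta y_u}b^\pi_u\ge a\Phi_-$.

So a pass multiplies $\Phi_+$ by at most $e^{(1+\varepsilon)\eta a}$, and $\Phi_-$ by at most $e^{-(1-\varepsilon)\eta a}$. Since $t\in L\cap U$ and $\omega_t\ge1$, at the end

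$$e^{\eta y_t}\le Ke^{(1+\varepsilon)\eta aR},\qquad e^{-\eta y_t}\le Ke^{-(1-\varepsilon)\eta aR}.$$

This is (3).

For the last claim, take $\varepsilon=\gamma/(4\alpha)$. The additive term in (3) is then below $\gamma/2$. Also $(1+\varepsilon)(\alpha-\gamma)\le\alpha-\gamma/2$ and $(1-\varepsilon)(\alpha+\gamma)\ge\alpha+\gamma/2$. So $x_t$ and $\tau_t$ lie on the same side of $\alpha$. □

**PROOF OF LEMMA 5.1.** The integrand of $X_t$ equals $h(\{t\})$ until the first ring and vanishes after $t$ rings. So $0<J_t<\infty$. Put $\lambda=x_t^{-p}$. The clock of $t$ is independent of the others, so

$$\mathbb E\,b^\pi_t=\int_0^\infty\lambda e^{-\lambda s}\,\mathbb E\,h(t\mid R_s\setminus\{t\})\,ds=\lambda\int_0^\infty\mathbb E\,h(t\mid R_s)\,ds=\lambda J_t(x).$$

With the variables $E_u$ fixed, increasing $x$ shrinks every $R_s$. So $J_t$ is nondecreasing in every coordinate. Rescaling time gives $J_t(rx)=r^pJ_t(x)$ for $r>0$.

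Thus $e^{-d}y\le x\le e^dy$ implies $e^{-pd}J(y)\le J(x)\le e^{pd}J(y)$. This proves the contraction, and Banach's theorem gives $x^*$. The equation $J_t(x^*)=\omega_t(x^*_t)^{p+1}$ gives the last claim. □

**PROOF OF LEMMA 5.2.** Use the clocks of $x^*$. Call $\pi$ *good* if $u$ precedes $v$ whenever $x^*_v\ge e^\sigma x^*_u$. Each such pair is reversed with probability at most $e^{-p\sigma}$. Since $n\le K$, the order is bad with probability

$$\phi\le K^2e^{-p\sigma}\le\frac{\varepsilon}{4K^2}.$$

Fix $t$, put $a=\tau_t\ge1/K$, and take $L,U$ from Lemma 4.2.

*Upper bound.* For $j\ge0$, let $Y_j=\{u\in L:x^*_u\ge ae^{\varepsilon+j\sigma}\}$. Suppose $Y_{j+1}\neq\emptyset$, and let $Q$ be the shortest suffix containing it. If $\pi$ is good, then $Y_{j+1}\subseteq Q\cap L\subseteq Y_j$. Lemma 4.2 then gives $b^\pi(Y_{j+1})\le a\,\omega(Y_j)$. For every order, $b^\pi(Y_{j+1})\le K$. By Lemma 5.1,

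$$ae^\varepsilon\omega(Y_{j+1})\le\mathbb E\,b^\pi(Y_{j+1})\le a\,\omega(Y_j)+\phi K\le(1+\varepsilon/4)\,a\,\omega(Y_j).$$

The last step uses $a\,\omega(Y_j)\ge1/K$. So $\omega(Y_{j+1})\le e^{-\varepsilon/2}\omega(Y_j)$ for all $j$.

Choose an integer $j$ with $2\ln K/\varepsilon<j\le3\ln K/\varepsilon$. Then $\omega(Y_j)<1$, so $Y_j$ is empty. Hence $x^*_t<ae^{\varepsilon+j\sigma}\le ae^{2\varepsilon}$.

*Lower bound.* Let $Z_j=\{u\in U:x^*_u\le ae^{-\varepsilon-j\sigma}\}$, and let $P$ be the shortest prefix containing $Z_{j+1}$. If $\pi$ is good, then $Z_{j+1}\subseteq P\cap U\subseteq Z_j$. Lemma 4.2 then gives $b^\pi(Z_j)\ge a\,\omega(Z_{j+1})$. Therefore

$$ae^{-\varepsilon}\omega(Z_j)\ge\mathbb E\,b^\pi(Z_j)\ge(1-\phi)\,a\,\omega(Z_{j+1}).$$

As $1-\phi\ge e^{-\varepsilon/2}$, we get $\omega(Z_{j+1})\le e^{-\varepsilon/2}\omega(Z_j)$. The same choice of $j$ gives $x^*_t>ae^{-2\varepsilon}$. □

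**PROOF OF LEMMA 5.3.** Write $\varphi(s)=h(t\mid R_s)$. Extend each clock to a Poisson process whose first arrival is its ring. For $s<s'$, let $R'$ be the set of terms with an arrival in $(s,s']$.

The set $R'$ is independent of $R_s$, is distributed as $R_{s'-s}$, and is contained in $R_{s'}$. So $\varphi(s')\le h(t\mid R')$, and

$$\mathbb EX_t^2=2\iint_{s<s'}\mathbb E[\varphi(s)\varphi(s')]\,ds\,ds'\le2\iint_{s<s'}\mathbb E\varphi(s)\,\mathbb E\varphi(s'-s)\,ds\,ds'=2(\mathbb EX_t)^2.$$

By Chebyshev's inequality, the mean of $\lceil4/\varepsilon^2\rceil$ samples lies in $(1\pm\varepsilon)J_t$ with probability at least $3/4$. The median of $O(\log(K/\xi))$ such means does so for all $t$ with probability at least $1-\xi$.

To evaluate a sample, let $s_0$ be the first ringing time and put $s_i=s_0(1+\varepsilon)^i$. Scan $\emptyset$ and each $R_{s_i}$ until all terms have rung. Set

$$\hat X_t=s_0h(\{t\})+\sum_{i\ge0}(s_{i+1}-s_i)\varphi(s_i).$$

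Since $\varphi$ is nonincreasing, $\hat X_t\ge X_t$. The summand with $i=0$ is at most $\varepsilon s_0h(\{t\})$. Each later summand is at most $(1+\varepsilon)\int_{s_{i-1}}^{s_i}\varphi$. So $\hat X_t\le(1+\varepsilon)X_t$.

Using $\hat X_t$ in place of $X_t$ gives an estimate between $(1-\varepsilon)J_t$ and $(1+\varepsilon)^2J_t$. This is within a factor $e^{2\varepsilon}$ of $J_t$.

The natural logarithm of the ratio between the last and first ringing times is at most $4p\ln K+\ln(\max_uE_u/\min_uE_u)$. Its expectation is $O(p\log K)$. So one sample, for all terms together, takes $O(p\,\varepsilon^{-1}\log K)$ scans in expectation. □

**PROOF OF THEOREM 5.** Let $q=\lceil8/\varepsilon\rceil$ and $\delta=1/q^2$. Use Theorem 4 to obtain $e^{-\delta}\tau\le x\le e^\delta\tau$, and sort the terms by $x$.

Fix $\alpha$. Write $v_t=\omega_t\min(\tau_t,\alpha)$, so that $v(T)=\min_Fcost_\alpha(F)$. For $0\le j<q$, put $\beta_j=\alpha e^{2j\delta}$. The intervals $(\beta_je^{-\delta},\beta_je^\delta]$ are disjoint. So for some $\beta=\beta_j$, the terms with thresholds in its interval have total $v$-weight at most $v(T)/q$.

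The prefix $F=\{t:x_t\le\beta\}$ lies between $F_{\beta e^{-\delta}}$ and $F_{\beta e^\delta}$. By monotonicity and Theorem 1,

$$cost_\alpha(F)\le\sum_{\tau_t\le\beta e^\delta}\omega_t\tau_t+\sum_{\tau_t>\beta e^{-\delta}}\omega_t\alpha .$$

Each summand is at most $e^{2q\delta}v_t$, and only terms in the chosen interval appear twice. Hence

$$cost_\alpha(F)\le e^{2/q}(1+1/q)\,v(T)\le(1+\varepsilon)\,v(T).$$

By Lemma 4.1, every $F$ satisfies

$$c\,k(F)+cost_\alpha(F)\le c+\Bigl(1+\frac c{\log N}\Bigr)cost_\alpha(F). \tag{4}$$

The optimum is at least $c+v(T)$, which finishes the proof. □

**PROOF OF THEOREM 6.** We use two published results about an integer submodular function on $n$ elements with absolute values at most $M$. It can be minimized deterministically with $\mathrm{poly}(n,\log M)$ time and evaluations [13]. It can also be minimized by a randomized algorithm with $O(n^2\log nM)$ evaluations and $n^3\log^{O(1)}(nM)$ further time [16].

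To apply these to $cost_\alpha$, compute by a fixed rule an integer within $1$ of $cost_\alpha(F)/\eta$, and add $2|F|(n-|F|)$. Rounding raises a second difference by at most $4$, and the added term lowers it by $4$. The result is therefore submodular. Its minimizer has cost within $\eta(n^2+2)$ of optimal.

(a) Let $\alpha=r/s$. For any $F$ and $F'$, the number $s(cost_\alpha(F)-cost_\alpha(F'))$ is the logarithm of a ratio of two positive integers, each at most $Z=N^{sN}2^{r\omega(T)}$. So distinct costs differ by at least $1/(sZ)$. Take $\eta=1/(2sZ(n^2+2))$, which needs polynomially many bits.

(b) Put mass $\omega_t$ at each point $\tau_t$, for a total mass of $m$. The Hardy–Littlewood maximal inequality says that the centers of intervals with average mass above $\lambda$ form a set of measure at most $3m/\lambda$. Take $\lambda=3m/\delta$. Outside a set of measure $\delta$, the value $\alpha$ satisfies

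$$\omega(\{t:|\tau_t-\alpha|\le r\})\le6mr/\delta\quad\text{for all }r>0. \tag{5}$$

Fix such an $\alpha$. If $\alpha\ge\rho$, return $T$. Otherwise, work in stages $r=1,\frac12,\frac14,\dots$. Keep a set $C$ of accepted terms and a set $V$ of undecided terms, starting with $C=\emptyset$ and $V=T$. All other terms are rejected. The invariant at the start of stage $r$ is that accepted terms have $\tau_t<\alpha-r$ and rejected terms have $\tau_t>\alpha+r$.

Let $\tau'$ be the thresholds of $h'(G)=h(C\cup G)-h(C)$ on $V$. For $|\beta-\alpha|\le r$, the invariant gives $C\subseteq F_\beta\subseteq C\cup V$. So $F_\beta\setminus C$ is the largest minimizer for $h'$ at price $\beta$. For these $\beta$ and all $t\in V$,

$$\tau'_t\le\beta\iff\tau_t\le\beta. \tag{6}$$

The function $h'$ is monotone and submodular, with $h'(\{t\})\le\rho\omega_t$, so (3) applies to it. Thus $\tilde O(r^{-2})$ passes give $|x_t-\tau'_t|\le r/8$ on $V$.

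Accept $t$ if $x_t<\alpha-5r/8$, and reject it if $x_t>\alpha+5r/8$. By (6), the invariant now holds for $r/2$, and every term still undecided has $|\tau_t-\alpha|\le r$.

By (5), each stage $r<1$ starts with $\omega(V)\le12mr/\delta$. We maintain the clusters of $D(C)$ and undo the splits of each pass, so a pass takes time $\tilde O(\omega(V))$. Stage $r$ therefore takes time $\tilde O(m/(\delta r))$.

Stop on reaching $r\le\sqrt{\delta/m}$. The time so far is $\tilde O((m/\delta)^{3/2})$, and $\omega(V)\le12\sqrt{m/\delta}$.

By (5), no threshold lies within $\delta/(7m)$ of $\alpha$. By (2), every $F\ne F_\alpha$ then exceeds the optimum by at least $\delta/(7m)$. Minimize over $C\subseteq F\subseteq C\cup V$ to accuracy $\delta/(8m)$, using [16]. Each evaluation takes time $O(\omega(V))$, so this last step takes time $\tilde O(\omega(V)^3)=\tilde O((m/\delta)^{3/2})$. □

**PROOF OF THEOREM 7.** We first show that

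$$h(F^*)-h(F^*\setminus G)\le A\,\omega(G)\quad\text{for all }G\subseteq F^*. \tag{7}$$

Under (S1), group the scripts by $S_i\setminus G$. A group with $z$ pages contributes $\sum_in_i\log(z/n_i)$ to the left side. Let $j$ minimize $|S_j\cap G|$ within the group. Every other script in the group has $|S_i\cap G|\ge\lceil\Delta/2\rceil$. Since $n_j\log(z/n_j)\le(z-n_j)\log e$, the contribution is at most

$$\sum_{i\ne j}n_i\log(e/\mu)\le A\sum_in_i|S_i\cap G|.$$

Summing over the groups gives (7).

Under (S2), let $\pi$ begin with the given order of $F^*$. The splitting bound in the proof of Lemma 4.1 gives $b^\pi_t\le A\omega_t$ on $F^*$. So the left side of (7) is at most $b^\pi(F^*)-b^\pi(F^*\setminus G)\le A\,\omega(G)$.

Next let $G$ be disjoint from $F^*$. At least $\omega(G)/d$ pages contain a term of $G$. Adding $G$ to $F^*$ shrinks the cluster of each such page to at most a fraction $\theta$ of its size. Hence

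$$h(F^*\cup G)-h(F^*)\ge B\,\omega(G). \tag{8}$$

Submodularity gives $h(F)\ge h(F\cup F^*)+h(F\cap F^*)-h(F^*)$. With (7) and (8), this yields

$$cost_\beta(F)-cost_\beta(F^*)\ge(B-\beta)\,\omega(F\setminus F^*)+(\beta-A)\,\omega(F^*\setminus F).$$

So $F_\beta=F^*$ for all $\beta\in(A,B)$, and no threshold lies in that interval. Theorem 2 completes the proof. □

## B. HARDNESS OF CONSISTENT CLUSTERING

We prove Theorem 3. It is NP-hard to approximate the independence number of a cubic graph within some constant factor greater than one [2]. Let the graph have $\nu$ vertices and independence number $\iota\ge\nu/4$.

Each vertex is a term, and the pages come in *blocks*. An $(a,b)$-block for a term $s$ has $a$ pages containing $s$ and $b$ pages without it. Each vertex gets one $(a,1)$-block and one $(1,b)$-block, for constants $a,b$ chosen below. Each edge $st$ gets a block of four pages, with term sets $\emptyset,\{s\},\{t\},\{s,t\}$. Finally, each block gets $\Lambda$ private *tags*, which are added to all its pages.

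Let $M_0$ be the description length when the vocabulary is exactly the set of tags. It does not depend on $\Lambda$. Take $\Lambda=\lceil M_0/\alpha\rceil+1$. An optimal vocabulary must then contain a tag of every block. It therefore contains all tags, since the others save data cost without changing the clusters.

Define

$$g(a,b)=c+a\log\frac{a+b}a+b\log\frac{a+b}b-\alpha a.$$

This is the change in length from splitting an $(a,b)$-block on its term.

Add a vertex set $I$ to the tags, and let $\chi$ be its indicator. The block of edge $st$ gains $\chi_s+\chi_t+\chi_s\chi_t$ clusters and $4(\chi_s+\chi_t)$ bits of entropy. It saves $2\alpha(\chi_s+\chi_t)$ bits of data. If $e(I)$ counts the edges inside $I$, the total length is

$$M_0-\beta|I|+c\,e(I),\qquad\text{where }-\beta=3(c+4-2\alpha)+g(a,1)+g(1,b). \tag{9}$$

**Part (a).** As $a$ grows, $g(a,1)\to-\infty$. As $b$ grows, $g(1,b)\to\infty$ with increments tending to zero. Choose $b_0$ beyond which the increments are below $c$. Choose $a$ so that $-\beta\le-c$ at $b=b_0$. Then increase $b$ until $-\beta>-c$ first holds. This gives constants with $0<\beta<c$.

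Removing an endpoint of an edge inside $I$ now decreases (9). So the optimum is $M_0-\beta\iota$. We have $N=\Theta(\nu)$ and $M_0=O(N\log N)$. A $(1+\kappa/\log N)$-approximation thus determines $\iota$ within $O(\kappa\nu)$, and hence within a factor $1+O(\kappa)$. This is NP-hard for small enough $\kappa$.

**Part (b).** Let $c=0$ and $b=1$, and take $a$ large enough that $\beta>0$. Add a new term $u$ to the page $\{s,t\}$ of every edge block. Choose a constant $b'$ with $g(1,b')\ge1$. Give $u$ a total of $\lceil\beta\nu+3\alpha\nu/2\rceil+1$ blocks of type $(1,b')$. Define the tags, $M_0$ and $\Lambda$ for this enlarged site.

Merging clusters with equal scripts preserves strictness, so some optimal strict description is a $D(F)$. The vocabulary of tags alone is strict. As before, an optimal $F$ contains a tag of every block, and strictness then forces all tags into $F$.

Including $u$ gives length above $M_0$. Indeed, the vertex terms save at most $\beta\nu$, and $u$ saves at most $\alpha$ per edge, while the blocks of $u$ cost more than both together. So $u\notin F$, and (9) applies.

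If both ends of an edge lie in $I$, its page $\{s,t,u\}$ forms a cluster whose script omits $u$. This violates strictness. In every other case, all terms common to a cluster lie in $F$. So $D(F)$ is strict exactly when $I$ is independent, and the optimum is $M_0-\beta\iota$. □
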